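# Leveraging Arbitrary Correlations: Bounded Swarms of Discrete-Time Ratchets Approach the Second Law on Three or More Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary tape with $k$ letters and entropy rate $h_\mu$ can yield at most $k_BT(\ln k-h_\mu)$ of work per cell. Known engines that approach this bound for general correlated tapes either are driven by an external protocol or couple to ever longer blocks of cells at once. We show that neither resource is needed when $k\ge3$. We use the model of Boyd, Mandal, and Crutchfield, in which a finite-state ratchet meets one cell at a time and makes one step of a fixed, detailed-balanced, discrete-time Markov chain. For every stationary input, a series of $O(\ln^2(1/\delta))$ such ratchets comes within $\delta k_BT$ of the bound. The number of ratchets depends only on $k$ and $\delta$, and only their memories grow with the range of the correlations. Swarms of the same size erase any stationary tape, or convert it to any independent and identically distributed one, with error rate $\delta$ and within $\delta k_BT$ of the Second Law. The construction also applies to individual sequences and starts from arbitrary ratchet states. Binary tapes are covered if read two cells at a time. Ratchets that read single bits, and ratchets that relax in continuous time, are not covered.

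## I. Introduction

Szilard's engine showed that information has a work value [1]. Bennett drew the consequence that a compressible tape is a fuel [2]. Cybernetics, meanwhile, asked what an agent must contain in order to profit from the order around it, and Ashby answered that its variety must match that of its environment [3].

Information ratchets put both ideas into a single physical model [4, 5]. A ratchet is a small thermal machine that moves along a tape, rewriting cells and exchanging heat for work. Its dynamics never change, and the arrival of a new cell is the only signal it receives. The information-processing Second Law (IPSL) bounds its work production by the increase in the tape's entropy rate [5].

Boyd, Mandal, and Crutchfield asked whether this bound can be reached [6]. On independent binary inputs they found that no finite ratchet produces more than $k_BT/e$ per cell, although the IPSL allows up to $k_BT\ln2$. They proposed that a *swarm*, in which each ratchet reads its predecessor's output, would approach the bound as its size grows. The swarm they sketched has memoryless members, however, and so responds only to single-letter frequencies. This left open whether autonomous ratchets can recover the full value of temporal correlations.

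Later work approached the problem from several sides. A ratchet with memory extracts part of the value of a period-2 tape [7]. The bound can be reached for correlated tapes when an external controller runs a quasistatic protocol during each interaction [8, 9]. Stopnitzky, Still, Ouldridge, and Altenberg stressed how much is lost without such control, especially in continuous time [10]. Dutta studied demons in series on uncorrelated tapes [11].

The closest result is Merhav's [12]. His cascades of autonomous continuous-time stages approach the bound on every individual sequence. Each stage, though, has an energy function that couples all the cells of a block, and the block length must grow to capture the correlations.

Here we show that one cell at a time suffices in the discrete-time model of Ref. [6], provided that cells have at least three states. Moreover, the number of ratchets needed for a given accuracy is bounded over all stationary environments.

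Section II states the result and outlines the mechanism. Section III develops three components, and Sec. IV assembles them into the proof. Two appendices verify detailed balance and synchronization.

## II. Synopsis: Swarms and the Second Law

We set $k_BT=1$ and measure information in nats. The alphabet is $\mathcal Y=\{0,\dots,k-1\}$.

A *ratchet* consists of a finite state set $\mathcal X$, an energy function $E$ on $\mathcal X\times\mathcal Y$, and a stochastic matrix $M$ on $\mathcal X\times\mathcal Y$ obeying detailed balance:
$$
e^{-E(z)}M_{z\to z'}=e^{-E(z')}M_{z'\to z}. \tag{1}
$$
At cell $t$ it makes one transition $z=(x_t,y_t)\to z'=(x_{t+1},y'_t)$ and absorbs heat $E(z')-E(z)$. Work is exchanged when the written letter $y'_t$ is replaced by the next input $y_{t+1}$.

A *swarm* is a series of ratchets with independent thermal noise, each reading the output of the one before. Let $W_L$ be the total heat absorbed on cells $0,\dots,L-1$. It differs from the work delivered by an amount bounded in $L$, so we call it the work.

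Consider a stationary input with block entropies $H_\ell$ and entropy rate $h_\mu=\lim H_\ell/\ell$. A swarm with $\Omega$ joint memory states obeys, for every $\ell$,
$$
\limsup_{L\to\infty}\frac{\langle W_L\rangle}{L}\le\ln k-\frac{H_\ell}{\ell}+\frac{\ln\Omega}{\ell}. \tag{2}
$$
This is the standard converse [5, 12]. Each transition preserves a Gibbs distribution, so the mean heat absorbed on $\ell$ cells is at most the increase in the joint entropy of those cells and the memories. That entropy starts at no less than $H_\ell$ and ends at no more than $\ell\ln k+\ln\Omega$. Letting $\ell\to\infty$ gives the IPSL ceiling $\ln k-h_\mu$.

Our result needs no probabilistic model of the input. For an infinite sequence $y$, let $\hat H_\ell(y,L)$ be the entropy of the empirical distribution of the windows $y_t\cdots y_{t+\ell-1}$, $0\le t<L$.

> **Theorem.** For each $k\ge3$ there is a constant $C$ with the following property. Given $0<\delta\le1/2$, an integer $\ell\ge1$, and a distribution $p$ on $\mathcal Y$, there are a swarm of at most $C\ln^2(1/\delta)$ ratchets and a constant $B$ such that, for every input sequence $y$, all initial ratchet states, and every $L\ge1$,
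> $$
> \langle W_L\rangle\ \ge\ L\left[H(p)-\frac{\hat H_\ell(y,L)}{\ell}-\delta\right]-B. \tag{3}
> $$
> Moreover, the output can be coupled to independent samples from $p$ so that the expected number of disagreements in the first $L$ cells is at most $\delta L+B$.

The bound on the swarm's size does not involve $\ell$. For a stationary input, concavity of entropy gives $\langle\hat H_\ell\rangle\le H_\ell$. We may therefore replace the empirical term by $h_\mu$, to any accuracy, without adding ratchets.

Let $\mathcal W_N$ be the supremum of $\liminf_L\langle W_L\rangle/L$ over swarms of at most $N$ ratchets. Taking $p$ uniform, and using $\mathcal W_N\ge0$ for small $N$, gives the following.

> **Corollary.** For each $k\ge3$ there are constants $C',c>0$ such that, for every stationary input and every $N\ge1$,
> $$
> \ln k-h_\mu-C'e^{-c\sqrt N}\ \le\ \mathcal W_N\ \le\ \ln k-h_\mu .
> $$

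No Markov, mixing, or ergodicity assumption is made. Taking $p$ concentrated on one letter shows that the same number of ratchets erases a stationary tape at nearly the Landauer cost $h_\mu$. Taking $k=4$ gives both conclusions for binary tapes read in pairs.

The difficulty comes from Eq. (1). A deterministic, detailed-balanced transition is its own inverse. If the next input letter happens to equal the letter just written, the ratchet undoes its last step. It cannot simply count cells or load a block into a shift register. Suppressing the reverse steps costs heat that grows with the reliability demanded [13], so it can be afforded only on a vanishing fraction of the cells.

Our swarm lets the reverse steps happen. A ratchet pushes letters onto a stack, and each reverse step drops one letter back on the tape, where the next ratchet collects it. A short series thereby blanks a long stretch of tape without exchanging heat.

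The stretch is now scattered among several memories, and erasing them separately would waste their correlations. So the ratchets use a previously blanked stretch to send their contents to one collector, which pays only for the compressed description of the whole. The newly blanked cells widen this channel, and the blank region grows geometrically along the swarm. Finally, memoryless ratchets turn the blank tape into work.

## III. Requisite Components

Fix a multiple $R\ge18$ of $6$ and put $\varepsilon=2^{-R/2}$. The number of ratchets will be bounded in terms of $R$ and $k$ alone.

A second parameter $n$, a large twentieth power, sets their memory. The symbols $O(\cdot)$ and $o(\cdot)$ below refer to $n\to\infty$ with $k,R,\ell$ fixed, uniformly in the input and the initial states. The constants $c_1,c_2,\dots$ depend only on $k$.

### A. Reversible stacks

A *stack* is a word $s$ over $\mathcal Y$ of length at most $4n$. For a letter $\beta$, define the involution $\sigma_\beta$ on stack–letter pairs by
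$$
(s,y)\longleftrightarrow(sy,\beta)\qquad(y\ne\beta,\ |s|<4n),
$$
with all other pairs fixed. A letter other than $\beta$ is pushed and replaced on the tape by $\beta$. The letter $\beta$ pops the top of the stack onto the tape. For example, $\sigma_1$ turns the input $0212$ into $1121$ and is left holding $02$. For two letters this is the carrier of the box–ball system [14].

Suppose the stack starts empty and never fills. Then two facts are immediate:

- **(S1)** An output letter differs from $\beta$ only where the input letter is $\beta$.
- **(S2)** Each letter other than $\beta$ occurs as often in the input as in the output and the final stack together.

**Lemma 1.** *Let $k\ge3$ and $\beta_i=i\bmod3$. Pass a word of length $m\le n$ through $\sigma_{\beta_1},\dots,\sigma_{\beta_R}$ in turn, each with its own initially empty stack. Let $d_i$ be the number of letters other than $\beta_i$ after $i$ passes. Then*
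$$
d_i\le2^{-\lfloor i/2\rfloor}m,
$$
*and the $i$th stack ends with at most $d_{i-1}$ letters other than $\beta_{i-1}$.*

*Proof.* After $i$ passes, let $u$ and $v$ count the letters $\beta_{i+1}$ and $\beta_{i+2}$. The three letters $\beta_i,\beta_{i+1},\beta_{i+2}$ are distinct, so $u+v\le d_i$.

By (S1), $d_{i+1}\le u\le d_i$. After pass $i+1$ the letter $\beta_{i+2}$ therefore occurs at most $u$ times. By (S2) it also occurs at most $v$ times. Applying (S1) again gives
$$
d_{i+2}\le\min(u,v)\le d_i/2 .
$$
The claim about the stack follows from (S2). ∎

The proof uses only letter counts. If $e$ of the steps write arbitrary letters and push or pop at most one letter each, the bounds change by $O(e)$.

### B. Paid operations

A ratchet must also know roughly where it is, and it must eventually empty its stack. Both operations cost heat.

A *program* divides $[0,n)$ into intervals and assigns to each a *move*, either the identity or some $\sigma_\beta$. It may also prescribe, at one endpoint, a permutation of the set of stacks.

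Let $K(s)$ be $\ln2$ times the length of the shortest binary description of $s$ on a fixed universal machine [15]. Bennett and Zurek identified this quantity as the cost of erasing an individual string [2, 16]. The next lemma obtains that cost within Eq. (1).

**Lemma 2.** *Let $k\ge3$, and take a list of $O(1)$ programs, each with $O(1)$ intervals. For large $n$ there is a swarm with one ratchet per program and all energies $O(n)$, with the following property. For every input, all initial states, and every $L$, the cells $[0,L)$ contain random disjoint intervals, called regular frames, such that:*

**(a)** *The expected number of cells outside regular frames is $O(n+Ln^{-4})$.*

**(b)** *A regular frame has length between $n$ and $n+O(n^{0.9})$. In it, each ratchet starts with an empty stack, goes through its program in order, and then discards its stack. Counting cells from the start of the frame, it passes each endpoint within $n^{0.8}$ cells of the prescribed position. On $O(n^{0.9})$ cells it makes no move and may overwrite the cell.*

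**(c)** *During a regular frame, a ratchet that discards the stack $s$ absorbs heat at least $-K(s)-o(n)$.*

Appendices A and B prove this. Each ratchet keeps approximate time by rare irreversible ticks, and the first ratchet realigns the others once per frame.

Call a cell of a regular frame *exceptional* if it lies within $n^{0.8}$ of an endpoint of some program, or if some ratchet makes no move on it. There are $O(n^{0.9})$ such cells. On all other cells, every ratchet does exactly what its program prescribes.

The frame's *log* lists the exceptional cells and, for each, every ratchet's written letter and stack action. An action is a push of a given letter, a pop, the permutation, the discard, or nothing. The log has a description of length $O(n^{0.9}\ln n)=o(n)$. It appears only in the analysis, and no ratchet needs to know it.

### C. Memoryless harvesters

The last component draws work from a nearly blank tape. It is a chain of memoryless ratchets, each tuned to its own input, as Ref. [6] proposed. Write
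$$
f(\rho)=\rho\ln(ek/\rho),\qquad 0<\rho\le1 .
$$

**Lemma 3.** *Let $k\ge3$. For every distribution $p$ there are a letter, called blank, and a chain of at most $R$ memoryless ratchets with the following properties. The mean work $w(y)$ from a cell entering with letter $y$ satisfies*
$$
|w(y)|\le c_1R^3,\qquad w(\mathrm{blank})\ge H(p)-c_1R^3\varepsilon .
$$
*A blank cell leaves with a distribution within total variation distance $2\varepsilon$ of $p$.*

*Proof.* Put $p_0(y)=(1-\varepsilon)p(y)+\varepsilon/k$. Concavity gives $H(p_0)\ge H(p)$. Let $\alpha_1,\alpha_2,\dots$ cycle through three distinct letters, starting with a least likely one. Define numbers $a_i$, distributions $q_i$ on $\mathcal Y\setminus\{\alpha_i\}$, and distributions $p_i$ recursively by
$$
p_{i-1}=a_i\mathbf 1_{\alpha_i}+(1-a_i)q_i,\qquad p_i=(1-a_i)\mathbf 1_{\alpha_i}+a_iq_i .
$$

Ratchet $i$ sends $\alpha_i$ to a sample from $q_i$ and sends every other letter to $\alpha_i$. It obeys Eq. (1) with $E(\alpha_i)=0$ and $E(y)=-\ln q_i(y)$ otherwise. It maps $p_i$ to $p_{i-1}$ with mean work
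$$
(1-2a_i)H(q_i)=H(p_{i-1})-H(p_i).
$$

We have $a_1\le1/3$ and $a_{i+1}=p_i(\alpha_{i+1})\le a_i$. For $y\ne\alpha_i$ it follows that
$$
a_i\,p_{i-1}(y)\le p_i(y)\le p_{i-1}(y). \tag{4}
$$
Hence, as in Lemma 1,
$$
a_{i+2}\le\min\{p_i(\alpha_{i+1}),\,p_i(\alpha_{i+2})\}\le a_i/2 .
$$
So the first index $r$ with $a_r\le\varepsilon$ is at most $R$.

For $i\le r$, the left inequality in Eq. (4) and $p_j(\alpha_j)\ge2/3$ give $\min_y p_{i-1}(y)\ge\varepsilon^i/k$. The energies of the first $r$ ratchets therefore lie in $[0,R\ln(1/\varepsilon)+\ln k]$.

Chain these ratchets in the order $r,r-1,\dots,1$ and call $\alpha_r$ blank. The energy bound shows that $\max|w|$ is at most a constant times $R^3$. Also
$$
\sum_y p_r(y)w(y)=H(p_0)-H(p_r)\ge H(p)-f(\varepsilon).
$$
Since $p_r(\alpha_r)\ge1-\varepsilon$, we obtain $w(\alpha_r)\ge H(p)-f(\varepsilon)-2\varepsilon\max|w|$. For the same reason, the output from a blank is within $\varepsilon$ of $p_0$, and $p_0$ is within $\varepsilon$ of $p$. ∎

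Rename the letters so that blank is $0$. A cell holding any other letter is *dirty*.

## IV. Achieving the Bound

We now build an eraser from Lemmas 1 and 2 and place the harvesters after it.

### A. Layout

Put $\rho_i=2^{-\lfloor(i-1)/2\rfloor}$. Choose an integer
$$
\Lambda\ge\frac1{\ln2}\sum_{i\ge1}f(\rho_i).
$$
The series converges, so $\Lambda$ can be taken to depend only on $k$. Define
$$
b_{-1}=0,\qquad b_0=10R\varepsilon n,\qquad b_j=\min\Big\{n,\Big(1+\frac1{2\Lambda}\Big)b_{j-1}\Big\}\quad(j\ge1).
$$
Since $R\ge18$, we have $b_0<n$. Let $J$ be the first index with $b_J=n$. Then $J\le c_2R$. Rounding endpoints to integers is absorbed in the error terms.

The eraser consists of *modules* $j=0,\dots,J$, in that order. Module $j$ has a *segment* $S_j$ and, later in the frame, a *bus* $U_j$:
$$
S_j=[n-b_j,\ n-b_{j-1}),\qquad U_j=[n-b_{j-1},\ n).
$$
Thus the bus is the union of the segments of earlier modules. Write $m_j=b_j-b_{j-1}$ for the segment's length, which is a fixed positive multiple of $n$.

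Each module has $R$ *readers*, followed by one *hub* if $j\ge1$. Their moves are the identity except as specified here.

**Reading.** Reader $i$ applies $\sigma_{\beta_i}$ on $S_j$. Let $\mathcal A_{ij}$ be the set of words that have length at most $m_j+n^{0.95}$ and at most $\rho_im_j+n^{0.95}$ letters other than $\beta_{i-1}$. In a regular frame, Lemma 1 with its $O(n^{0.9})$ correction shows that the reader leaves $S_j$ with its stack in $\mathcal A_{ij}$. The bound $\sum_{d\le D}\binom md\le(em/D)^D$ gives
$$
\ln|\mathcal A_{ij}|\le m_jf(\rho_i)+o(n). \tag{5}
$$
The readers of module $0$ do nothing further.

**Encoding.** For $j\ge1$ put
$$
\lambda_{ij}=\Big\lceil \frac{m_jf(\rho_i)}{\ln2}+\varepsilon n\Big\rceil .
$$
By Eq. (5), for large $n$ the lexicographic index of a word in $\mathcal A_{ij}$ fits in $\lambda_{ij}$ binary digits. Write these digits with the letters $1$ and $2$. At the end of $S_j$, reader $i$ replaces its stack by $n$ filler letters $1$ with this index on top. The replacement is injective on $\mathcal A_{ij}$, so it extends to a permutation of all stacks.

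**Sending.** The bus begins with $R$ consecutive *slots*, the $i$th of length $\lambda_{ij}+3\varepsilon n$. They fit, because their total length is at most
$$
\Lambda m_j+4R\varepsilon n+R\le\tfrac12b_{j-1}+\tfrac12b_0\le b_{j-1}.
$$
Reader $i$ applies $\sigma_0$ on slot $i$. The hub applies $\sigma_0$ on all $R$ slots.

In a regular frame no stack reaches the limit $4n$. The eraser has at most $(J+1)(R+1)\le c_3R^2$ ratchets.

### B. Cleaning a regular frame

We claim that after module $j$,
$$
\#\{\text{dirty cells in }[n-b_j,n)\}\le\varepsilon b_j+O(n^{0.9}). \tag{6}
$$
Since $\beta_R=0$, Lemma 1 leaves at most $\varepsilon m_j+O(n^{0.9})$ dirty cells in $S_j$. By induction, it is enough to show that sending dirties no nonexceptional cell of the bus.

Consider a nonexceptional cell in slot $i$ that enters the module blank. Only reader $i$ and the hub act on it. After encoding, the reader's stack contains only nonzero letters, because $\sigma_0$ never pushes $0$. It cannot run empty, because its initial height $n+\lambda_{ij}$ exceeds the slot's length by $(1-3\varepsilon)n$. So the reader writes a nonzero letter. The hub pushes that letter and writes $0$, and the cell leaves blank. This proves Eq. (6).

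We also need to know what the readers retain. Let $D_{ij}$ be the number of dirty cells entering the module in slot $i$. By Eq. (6),
$$
\sum_iD_{ij}\le\varepsilon n+o(n).
$$
Reader $i$ pops on blank cells and pushes on dirty ones. Its stack height therefore falls by at least
$$
\lambda_{ij}+3\varepsilon n-2D_{ij}-o(n)\ge\lambda_{ij}.
$$
So the whole index has been removed. The final stack is a run of filler letters followed by at most $D_{ij}+o(n)$ letters pushed after the encoding.

### C. Cost of a regular frame

By Lemma 2(c), we must bound the description lengths of the discarded stacks. The parameters and endpoints of the construction take $O(\ln n)$ to describe, as does joining a bounded number of descriptions.

*Readers of module 0.* By Eq. (5), their stacks have total description length at most $\Lambda b_0+o(n)$.

*Readers of module $j\ge1$.* Each stack is specified by the length of its filler run and the letters above it. By Sec. IV B the total is at most $\varepsilon n\ln k+o(n)$.

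*The hub of module $j$.* Earlier modules change $S_j$ only on exceptional cells. We can therefore compute the hub's stack by simulating the module from three pieces of data: the original input $y|_{S_j}$, the contents of $U_j$ on entering the module, and the log. By Eq. (6) and the counting used in Eq. (5), the bus has a description of length $nf(\varepsilon)+o(n)$. Hence
$$
K(\text{hub's stack})\le K(y|_{S_j})+nf(\varepsilon)+o(n).
$$
This step recovers the correlations. The segment's description is paid for once, however its letters were divided among the readers.

Adding these bounds, and using $J\le c_2R$, we find that the eraser's work in a regular frame is at least
$$
-\sum_{j=1}^JK(y|_{S_j})-c_4R^2\varepsilon n-o(n). \tag{7}
$$

### D. Proof of the Theorem

For every distribution $Q$ on $\mathcal Y^\ell$ and every word $v$ of length at most $n$,
$$
K(v)\le\frac1\ell\sum_t\ln\frac1{Q(v_t\cdots v_{t+\ell-1})}+O(\ln n), \tag{8}
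$$
where the sum runs over the windows contained in $v$.

This is the usual method-of-types code [17]. Parse $v$ into consecutive $\ell$-blocks, using any one of the $\ell$ offsets. The block counts and the leftover letters take $O(\ln n)$ to specify. Then give the index of the block sequence among all those with the same counts. These sequences all have the same probability under independent draws from $Q$, so their number is at most the reciprocal of that probability. Each window belongs to exactly one offset, and choosing the best offset gives Eq. (8). The description does not mention $Q$, so the error term is uniform in $Q$.

Now take $Q$ to be the empirical distribution that defines $\hat H_\ell(y,L)$. The segments of all regular frames are disjoint subsets of $[0,L)$, and every term in the sum in Eq. (8) is nonnegative. These sums therefore total at most $L\hat H_\ell(y,L)$.

There are at most $L/n$ regular frames. Each cell outside them costs $O(n)$, since all energies are $O(n)$. Equation (7) and Lemma 2(a) give
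$$
\langle W_L^{\rm eraser}\rangle\ge-L\left[\frac{\hat H_\ell(y,L)}{\ell}+c_4R^2\varepsilon+o(1)\right]-O(n^2).
$$
Let $D_L$ count the dirty cells among the eraser's first $L$ outputs. Equation (6) with $j=J$ and Lemma 2(a) give
$$
\langle D_L\rangle\le(\varepsilon+o(1))L+O(n).
$$

By Lemma 3, the harvesters add mean work at least $L\,w(0)-2c_1R^3\langle D_L\rangle$. For the whole swarm, then,
$$
\langle W_L\rangle\ge L\left[H(p)-\frac{\hat H_\ell(y,L)}{\ell}-c_5R^3\varepsilon-o(1)\right]-O(n^2).
$$

Given the eraser's output, the harvesters treat the cells independently. We can therefore couple each output cell to its own independent sample from $p$. The expected number of disagreements is at most
$$
2\varepsilon L+\langle D_L\rangle\le(3\varepsilon+o(1))L+O(n).
$$

Choose the least admissible $R$ with $(c_5R^3+3)2^{-R/2}\le\delta/2$. Then $R\le c_6\ln(1/\delta)$, and the swarm has at most $c_3R^2+R\le C\ln^2(1/\delta)$ members. Finally, choose $n$ so large that the $o(1)$ terms are below $\delta/2$. Only this last choice depends on $\ell$. ∎

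### E. Two ratchets on a large alphabet

When the alphabet is large, reverse steps can be made rare, and no bus is needed.

**Proposition.** *For $k\ge3$ and every stationary input,*
$$
\mathcal W_2\ge\Big(1-\frac2k\Big)\ln(k-1)-h_\mu .
$$

*Proof.* Choose a letter $\beta$ of probability at most $1/k$. Give the first ratchet the program that applies $\sigma_\beta$ on all of $[0,n)$. Its discarded stack is computable from the frame's input and the log. By Lemma 2 and Eq. (8), its long-run cost per cell is at most $H_\ell/\ell+o(1)$. By (S1), the expected long-run fraction of its outputs that differ from $\beta$ is at most $1/k+o(1)$.

The second ratchet sends $\beta$ to a uniformly chosen other letter and sends every other letter to $\beta$. It gains $\ln(k-1)$ in the first case and loses $\ln(k-1)$ in the second. Let $n\to\infty$ and then $\ell\to\infty$. ∎

For a stationary tape of bytes, two ratchets thus come within $0.05\,k_BT$ per byte of the IPSL ceiling, whatever the correlations.

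## Conclusion

On alphabets of three or more letters, $\ln k-h_\mu$ is the exact work capacity of a stationary tape for swarms of finite, detailed-balanced, discrete-time ratchets. This confirms, for those alphabets, the proposal of Ref. [6] that swarms approach the IPSL, and it does so for arbitrary stationary correlations.

The result also separates two kinds of requisite variety. Memory must reflect the environment: by Eq. (2), a swarm within $\delta$ of the ceiling needs $\ln\Omega\ge H_\ell-\ell(h_\mu+\delta)$ for every $\ell$. The number of ratchets need not reflect it, since a bound depending only on $k$ and $\delta$ serves every stationary environment.

The construction is an existence proof. Its ratchets have $e^{O(n)}$ states with $n$ very large, and we have not shown that $\ln^2(1/\delta)$ is the optimal swarm size. It also leaves three cases open.

- **Single bits.** With two letters the stack of Sec. III A is only a counter, and Lemma 1 fails.
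- **Correlated outputs.** We convert arbitrary inputs to independent outputs, but do not treat general transductions.
- **Continuous time.** Like the optimal ratchets of Refs. [6, 7], ours use matrices that need not arise from continuous-time relaxation. The limitations found in Ref. [10], and the fixed-block-length problem posed in Ref. [12], concern that narrower class of dynamics.

## Appendix A: Programmed Ratchets Obey Detailed Balance

We construct the ratchets of Lemma 2. We first give an ideal dynamic $P$, which has one-way transitions, and then correct it. Put
$$
\gamma=n^{-1/2},\qquad\Delta=8\ln n,\qquad\theta=n^{-5}.
$$
The first ratchet is the *leader*, and the others are *followers*.

### Configurations

A configuration $x$ is either *running* or *waiting*.

A running configuration has a stack and a counter $c\in\{0,\dots,\sqrt n-1\}$. Its move is the one that the program assigns to position $c\sqrt n$.

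A waiting configuration has only a counter. The leader's ranges over $0,\dots,n^{0.4}-1$. A follower's ranges over $0,\dots,n^{0.35}$, and the follower is *armed* at the top value.

### Ticks

The tick map $F$ increases the counter by one. When $c\sqrt n$ reaches or passes the designated endpoint, it also applies the program's permutation, once. There are three special cases:

- At the last running value, $F$ discards the stack $s$ and starts waiting at counter $0$.
- At the leader's last waiting value, $F$ starts running at counter $0$ with an empty stack.
- An armed follower stays armed.

The *price* $\kappa(x)$ of a tick is $K(s)$ in the first case and $0$ otherwise. There are $O(n)$ possible prices, each $O(n)$.

### Settling

To *settle* a configuration $x$ on the letter $y$ means the following. If $x$ is a waiting follower and $y=2$, it starts running with counter $0$ and an empty stack when armed, and otherwise resets its counter to $0$. In all other cases $x$ is unchanged. The ratchet then writes $2$ if the resulting configuration is running and $0$ if it is waiting.

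### The ideal dynamic

The ratchet's states are the configurations $x$, called *ordinary* states, and the *pause* states $(x,\kappa,o)$, where $\kappa$ is a price and $o\in\{0,1\}$. A paused ratchet counts as running or waiting according to $x$. On reading $y$, the ratchet acts as follows.

1. A step from an ordinary state is a *trial*, unless the ratchet is a waiting follower and $y=2$. In a trial it ticks with probability $\gamma$. It then draws a fair bit $o$, enters $(F(x),\kappa(x),o)$, and writes $o$.
2. From an ordinary state without a tick, a running ratchet applies its move. A waiting ratchet settles if $y=2$ and otherwise changes nothing.
3. From the pause state $(x,\kappa,o)$, if $y=o$, it replaces $o$ by a fresh fair bit and writes that bit. If $y\ne o$, it settles $x$ and becomes ordinary.

The pause lets the ratchet draw energy from the work reservoir on any input, since each fresh bit differs from the next letter with probability at least $1/2$.

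### Energies

For ordinary states set $E(x,y)=0$, except that $E(x,2)=\Delta$ when $x$ is waiting. For pause states set
$$
E\big((x,\kappa,o),y\big)=\begin{cases}-\kappa-\Delta,&y=o,\\ \Delta,&y\ne o.\end{cases}
$$
All energies are $O(n)$. A tick releases heat between $\kappa+\Delta$ and $\kappa+2\Delta$. Settling releases $\Delta$. No other ideal step exchanges heat.

Write $P=P^0+P^1$, where $P^1$ contains the ticks and the settling steps. The matrix $P^0$ is symmetric and connects only states of equal energy, so it obeys Eq. (1). We claim that, for large $n$ and every $z'$,
$$
\sum_zP^1_{z\to z'}\,e^{E(z')-E(z)}\le\theta. \tag{A1}
$$

Suppose $z'$ is reached by a tick of price $\kappa$. At most $e^\kappa$ stacks have $K(s)=\kappa$, and apart from the discard $F$ is at most two-to-one. So $z'$ has at most $2ke^\kappa$ predecessors, and the sum is at most $2ke^{-\Delta}$.

Suppose instead that $z'$ is reached by settling. Its predecessors differ only in counter, price, bit, letter, and type of state. There are $O(n^2)$ of them, and the sum is $O(n^2e^{-\Delta})=O(n^{-6})$. This proves Eq. (A1).

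### The true dynamic

Add the reverse transitions
$$
P^*_{z'\to z}=P^1_{z\to z'}\,e^{E(z')-E(z)}.
$$
Then $P+P^*$ obeys Eq. (1), and by Eq. (A1) its row sums are at most $1+\theta$. Let $M$ be $(1-\theta)(P+P^*)$ plus the nonnegative diagonal matrix that makes every row sum to one.

This $M$ is stochastic and detailed balanced, and $M\ge(1-\theta)P$ entry by entry. We may therefore view each step as following $P$, except for a *fault* that occurs independently with probability $\theta$.

## Appendix B: Synchronization

Let $N=O(1)$ be the number of programmed ratchets. A follower *launches* when it passes from waiting to running. The leader launches when it settles out of the pause that ends its wait. In both cases the ratchet writes $2$ and is left in the ordinary running state with counter $0$ and an empty stack. Between the end of a run and the next launch, it writes no $2$.

### Calm intervals

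Call an interval of $O(n)$ cells *calm* if, within it, every ratchet meets three conditions:

- It has no fault.
- It is never paused for more than $\ln^2n$ consecutive steps.
- For every $m$, any $m$ consecutive trials contain $\gamma m\pm n^{0.27}$ ticks.

Subintervals of calm intervals are calm.

A fixed interval of length $O(n)$ fails to be calm with probability $O(n^{-4})$. Indeed, a fault has probability $O(n\theta)$. For the second condition, fix the ratchet's entire input, which is independent of its own random choices. A long pause requires about $\ln^2n$ successive fresh bits each to equal the next input letter. The probability that this happens anywhere in the interval is $O(n2^{-\ln^2n})$. For the third, Bernstein's inequality bounds each deviation probability by $2\exp(-c'n^{0.04})$ for some $c'>0$, and there are $O(n^2)$ ranges of trials.

Within a calm interval, take a subinterval $I$ on which a given ratchet is never a waiting follower reading $2$. All its steps in $I$ are trials except for $O(\sqrt n\ln^2n)$ pause steps. So it ticks $\gamma|I|\pm n^{0.28}$ times. For large $n$ this has four consequences.

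1. No run lasts more than $n+n^{0.8}$ cells. In a run that begins with a launch, the ratchet passes each endpoint, including $n$, within $n^{0.8}$ cells of its prescribed position.
2. A running ratchet writes $2$ at least once in any $n^{0.8}$ consecutive cells, because it settles between any two ticks.
3. A follower needs more than $n^{0.85}/2$ cells to go from waiting counter $0$ to armed. A waiting follower is armed after $2n^{0.85}$ consecutive inputs other than $2$.
4. The leader launches at cells $t_1<t_2<\cdots$, where $t_1$ is within $2n$ of the interval's start and $t_{u+1}-t_u=n+n^{0.9}\pm n^{0.8}$.

### Locking

Say that a ratchet is *locked from* $t_u$ if, within the calm interval, it launches at $t_u,t_{u+1},\dots$ and at no cell between them. The leader is locked from $t_1$. We show that if a ratchet is locked from $t_u$, then its successor is locked from $t_{u+1}$, whatever state the successor was in.

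Fix $v\ge u$. By item 2, every $2$ that the successor reads strictly between $t_v$ and $t_{v+1}$ comes at most $n^{0.8}+1$ cells after another $2$. Just after reading that earlier $2$, the successor was either running or waiting at counter $0$. By item 3 it is not yet armed. So it cannot launch strictly between $t_v$ and $t_{v+1}$.

By item 1, both ratchets are then waiting from cell $t_v+n+n^{0.8}$ onward, except that the leader ends its wait with a short pause. The successor thus reads no $2$ from that cell until $t_{v+1}$. By item 4 this stretch has length at least $n^{0.9}-2n^{0.8}-1>2n^{0.85}$. The successor is therefore armed when the $2$ arrives at $t_{v+1}$, and it launches on that cell.

By induction, all the ratchets are locked from $t_N$, which lies within $2Nn$ cells of the interval's start.

### Proof of Lemma 2

Define a regular frame to be a calm interval $(t,t']\subset[0,L)$, of length at most $2n$, such that all ratchets launch at $t$ and at $t'$, and none launches in between. Distinct regular frames are disjoint.

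By the locking argument, a cell $t$ belongs to a regular frame whenever the interval $[t-2(N+1)n,\ t+2n]$ lies in $[0,L)$ and is calm. The first requirement excludes $O(n)$ cells, and the second fails with probability $O(n^{-4})$. This proves (a).

In a regular frame, each ratchet spends $O(\sqrt n\ln^2n)$ cells ticking or paused and $O(n^{0.9})$ cells waiting. On every other cell it applies the move selected by its counter. Together with items 1 and 4, this proves (b).

Finally, each ratchet discards its stack exactly once in the frame, at price $K(s)$. It makes $O(n^{0.9})$ ticks and settling steps, and apart from that price each releases at most $2\Delta$. Its absorbed heat is therefore at least $-K(s)-O(n^{0.9}\ln n)$. This proves (c). ∎

## References

[1] L. Szilard, Z. Phys. **53**, 840 (1929).

[2] C. H. Bennett, "The thermodynamics of computation—a review," Int. J. Theor. Phys. **21**, 905 (1982).

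[3] W. R. Ashby, *An Introduction to Cybernetics* (Chapman and Hall, 1956).

[4] D. Mandal and C. Jarzynski, "Work and information processing in a solvable model of Maxwell's demon," Proc. Natl. Acad. Sci. USA **109**, 11641 (2012).

[5] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Identifying functional thermodynamics in autonomous Maxwellian ratchets," New J. Phys. **18**, 023049 (2016).

[6] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Leveraging environmental correlations: The thermodynamics of requisite variety," arXiv:1609.05353.

[7] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Correlation-powered information engines and the thermodynamics of self-correction," Phys. Rev. E **95**, 012152 (2017).

[8] A. J. P. Garner, J. Thompson, V. Vedral, and M. Gu, "Thermodynamics of complexity and pattern manipulation," arXiv:1510.00010.

[9] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Above and beyond the Landauer bound: Thermodynamics of modularity," arXiv:1708.03030.

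[10] E. Stopnitzky, S. Still, T. E. Ouldridge, and L. Altenberg, "Physical limitations of work extraction from temporal correlations," arXiv:1808.06908.

[11] S. Dutta, "Thermodynamics of multiple Maxwell demons," arXiv:2506.12159.

[12] N. Merhav, "Universal work extraction from individual sequences by finite-state information engines," arXiv:2611.33984.

[13] P. M. Riechers, A. B. Boyd, G. W. Wimsatt, and J. P. Crutchfield, "Balancing error and dissipation in computing," Phys. Rev. Research **2**, 033524 (2020).

[14] D. Takahashi and J. Matsukidaira, "Box and ball system with a carrier and ultradiscrete modified KdV equation," J. Phys. A **30**, L733 (1997).

[15] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. (Springer, 2008).

[16] W. H. Zurek, "Thermodynamic cost of computation, algorithmic complexity and the information metric," Nature **341**, 119 (1989).

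[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).
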